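\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\tr}{^\top}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{argmin}

\title{The threshold in performance-based regularization:\\ convex hulls and cube-root rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}
Performance-based regularization (PBR) of the mean-CVaR problem penalizes the sample variance of losses in excess of a threshold. This measures the variance of the CVaR estimator when the threshold is the Value-at-Risk, but the PBR program leaves the threshold free. We ask what happens when it is pinned at the sample Value-at-Risk. As a function of the scenario losses, the free objective is exactly the convex envelope of the pinned one, and the long-only pinned problem is NP-hard. Our statistical results assume a fixed number of assets, iid returns with a smooth, positive, sufficiently decaying density, and a nondegenerate interior optimum. With a convergent penalty weight $\lambda_n$, the pinned solution has estimation error of exact order $n^{-1/2}+(\lambda_n^2/n)^{1/3}$, and we find its limit law in every regime. For a fixed positive weight the rate is $n^{-1/3}$, even if the variance is bootstrapped, against $n^{-1/2}$ for the free solution. If the density has $s\ge2$ derivatives, the minimax rate for the pinned population portfolio is $n^{-s/(2s+1)}$. For Gaussian returns on three or more assets, a fixed pinned penalty raises the distance to the efficient frontier from $O_P(1/n)$ to order $n^{-2/3}$.

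\section{Introduction}
Portfolios that minimize a sample estimate of Conditional Value-at-Risk (CVaR) [Rockafellar and Uryasev (2000)] are noisy, because only the largest losses enter the estimate. El Karoui, Lim and Vahn (2011), henceforth ELV, proposed to favor portfolios whose CVaR can be estimated accurately. Their method, performance-based regularization (PBR), is developed further in Ban, El Karoui and Lim (2018). The asymptotic variance of the CVaR estimator is proportional to the variance of the excess loss $(L-\alpha)^+$, where $\alpha$ is the Value-at-Risk (VaR), so PBR penalizes the sample variance of this excess. ELV prove that their program has a tight convex relaxation and that its solution is asymptotically normal.

In that program, however, $\alpha$ is a decision variable. Without the penalty it is optimal to set $\alpha$ to the VaR. With the penalty there is a reason to raise it, since a higher threshold makes the excess less variable. The penalized quantity then no longer measures the variance of the CVaR estimator. What happens if the threshold is held at the sample VaR, so that the penalty keeps its meaning? We call the two formulations \emph{free} and \emph{pinned}. To our knowledge they have not been compared.

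Variance penalties have mostly been studied for expected losses, where there is no threshold to choose. They carry good generalization bounds [Maurer and Pontil (2009)], can be NP-hard to optimize [Ahmed (2006)], and are approximated by convex robust programs [Gotoh, Kim and Lim (2018), Duchi and Namkoong (2019)]. For unpenalized CVaR and spectral risk portfolios, Zhou and Yuan (2026) give a general root-$n$ theory. A separate literature concerns the optimization of quantiles. Mean-VaR optimization is NP-hard [Benati and Rizzi (2007)], and optimizers of sample quantiles have cube-root limits [Kim and Pollard (1990), Wang et al.\ (2018)]. For the cube-root problem of binary response, Horowitz (1992, 1993) showed that smoothing gives the optimal rate. We use the localization method of Kim and Pollard and the smoothing idea of Horowitz.

In this paper, we show that freeing the threshold computes the convex hull of the pinned problem, and that this relaxation converges faster than the problem it relaxes. Under the regularity conditions of Sec.~\ref{sec:prelim}, the pinned penalty destroys the root-$n$ rate as soon as its weight is of larger order than $n^{-1/4}$. A regularizer built to reduce estimation error then inflates it by an unbounded factor. For a fixed weight the bootstrap has the same defect. Indeed no procedure can estimate the pinned population portfolio at the root-$n$ rate uniformly over a smoothness class, and we determine the best possible rate.

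The two problems are defined in Sec.~\ref{sec:setup}. Convexity and complexity are treated in Sec.~\ref{sec:convex}, and the statistical theory in Sec.~\ref{sec:theory}, which ends with the Gaussian case. The longer proofs are in the appendices.

\section{Mean-CVaR optimization with a variance penalty}\label{sec:setup}
\textbf{Notations.} We write $Pg=\int g\,dP$, $P_n$ for the empirical measure and $\G_n=\sqrt n(P_n-P)$. The Euclidean norm is $|\cdot|$ and weak convergence is $\Rightarrow$. Positive constants $c,C$ may change from line to line.

\subsection{Setup}
There are $p\ge2$ assets and $n\ge2$ iid return vectors $X_1,\dots,X_n$ with law $P$. Portfolios lie in a compact convex set $W$ with nonempty interior relative to $\{w:w\tr1_p=1\}$. Let $T=\{h:h\tr1_p=0\}$. Fix $\beta\in(1/2,1)$ and put $\delta=1-\beta$. For $\theta=(w,\alpha)$ define
\[
L_w(x)=-w\tr x,\qquad z_\theta=(L_w-\alpha)^+,\qquad I_\theta=1\{L_w>\alpha\},
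\]
\[
F_n(\theta)=\alpha+\delta^{-1}P_nz_\theta,\qquad S_n(\theta)=P_nz_\theta^2-(P_nz_\theta)^2 .
\]
Dropping the subscript $n$ from an objective means replacing $P_n$ by $P$. Let $Q_w(u)$ be the $u$-quantile of $L_w$ and $\hat Q_w(u)$ the $\lceil nu\rceil$-th smallest sample loss. The VaR and sample VaR are $q_w=Q_w(\beta)$ and $\hat q_w=\hat Q_w(\beta)$.

The CVaR estimator is $\min_\alpha F_n(w,\alpha)=F_n(w,\hat q_w)$. Its asymptotic variance is $S(w,q_w)/(n\delta^2)$, and the usual estimate of this variance is $S_n(w,\hat q_w)/(n\delta^2)$ [Manistre and Hancock (2005); Lemma 1 of ELV].

\subsection{Two choices of threshold}
Fix a weight $\lambda_0\ge0$ on the mean. For $\lambda\ge0$ let
\[
M_n(\theta;\lambda)=F_n(\theta)+\lambda_0P_nL_w+\lambda S_n(\theta).
\]
The two problems are
\begin{align}
&\min_{w\in W,\ \alpha\in\R}\ M_n(w,\alpha;\lambda),\tag{PBR-free}\label{free}\\
&\min_{w\in W}\ H_n(w;\lambda),\qquad H_n(w;\lambda):=M_n(w,\hat q_w;\lambda).\tag{PBR-pin}\label{pin}
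\end{align}
The population pinned objective is $H(w;\lambda)=M(w,q_w;\lambda)$. Up to a factor $n/(n-1)$ in $\lambda$, \eqref{free} is the dualized problem for which ELV develop their asymptotics. We leave out their other penalty, on the variance of the sample mean, which involves no threshold.

\section{Convexity and complexity}\label{sec:convex}
Both $F_n$ and $S_n$ depend on $w$ only through the vector $\ell\in\R^n$ of scenario losses, so we also write $F_n(\ell,\alpha)$ and $S_n(\ell,\alpha)$. Let $k=\lceil n\beta\rceil$ and let $\ell_{(k)}$ be the $k$-th smallest coordinate. For $z\in\R^n$ let $\bar z$ be its mean and $\mathrm{var}(z)=n^{-1}\sum_i(z_i-\bar z)^2$. The pinned constraints, the free constraints and the relaxed constraints of ELV are
\begin{align*}
\mathcal A&=\{(\ell,t,U): F_n(\ell,\ell_{(k)})\le t,\ S_n(\ell,\ell_{(k)})\le U\},\\
\mathcal B&=\{(\ell,t,U): F_n(\ell,\alpha)\le t,\ S_n(\ell,\alpha)\le U\text{ for some }\alpha\},\\
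\mathcal C&=\{(\ell,t,U): \alpha+\bar z/\delta\le t,\ \mathrm{var}(z)\le U\text{ for some }\alpha\text{ and }z\ge(\ell-\alpha)^+\}.
\end{align*}

\begin{theorem}\label{thm:hull}
$\mathrm{conv}\,\mathcal A=\mathcal B=\mathcal C$. Consequently, for every $\lambda\ge0$, the function $\ell\mapsto\min_\alpha(F_n+\lambda S_n)(\ell,\alpha)$ is the largest convex minorant of $\ell\mapsto(F_n+\lambda S_n)(\ell,\ell_{(k)})$ on $\R^n$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:hull}.\end{proof}

\textbf{Remark 1 -- What is being relaxed.}
The equality $\mathcal B=\mathcal C$ is the tightness found in Theorem 1 of ELV, obtained here without their case distinction on the dual solution. The new statement is that this set is the convex hull of $\mathcal A$. No convex relaxation in the space of losses can therefore be tighter than the PBR program, although one tailored to a particular return matrix may be.

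Unless P${}={}$NP, the pinned problem cannot be solved exactly in polynomial time.

\begin{proposition}\label{prop:hard}
Let $W$ be the simplex, with $p$ part of the input, and fix rational $\beta\in(1/2,1)$, $U\ge0$, $\lambda_0\ge0$ and $\lambda>0$. It is NP-hard to decide whether some $w\in W$ has $S_n(w,\hat q_w)\le U$. It is also NP-hard to decide whether the value of \eqref{pin} is at most $0$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:hard}.\end{proof}

\section{Theory}\label{sec:theory}
We now fix $p$ and let $n\to\infty$. The free and pinned problems generally have different population solutions, and each sample solution is compared with its own.

\textbf{Measurability.} Probabilities and expectations are outer ones where necessary.

\subsection{Preliminaries}\label{sec:prelim}
For an integer $s\ge2$ let $\|g\|_s=\sup_x(1+|x|)^{p+s+3}\max_{0\le j\le s}|\nabla^jg(x)|$.

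\medskip
\emph{Assumption 1.} $P$ has a positive density $\varphi\in C^s$ with $\|\varphi\|_s<\infty$, for some $s\ge2$.

\emph{Assumption 2.} $H(\cdot;\lambda)$ has a unique minimizer $w_\lambda$ on $W$. It lies in the relative interior, and the Hessian $V$ there is positive definite on $T$.
\medskip

Assumption 1 covers nondegenerate Gaussian laws and $t$ laws with at least $s+3$ degrees of freedom. Our benchmark is the following. The rate is due to ELV, who assume uniqueness and a nonsingular Hessian; we observe that both are automatic.

\begin{proposition}\label{prop:free}
Under Assumption 1, for each fixed $\lambda\ge0$, $M(\cdot;\lambda)$ has a unique minimizer on $W\times\R$, and any solution of \eqref{free} is within $O_P(n^{-1/2})$ of it.
\end{proposition}
\begin{proof}See Appendix~\ref{app:free}.\end{proof}

Here is the intuition for the pinned problem. At $\alpha=q_w$ the function $F$ is stationary in $\alpha$, so errors in $\hat q_w$ have no first-order effect on the CVaR estimate. The function $S$ is not stationary there, and it passes these errors on to the objective. When $w$ moves a distance $r$, the error in $\hat q_w$ changes by about $\sqrt{r/n}$. Balancing $\lambda\sqrt{r/n}$ against the curvature term $r^2$ suggests $r=(\lambda^2/n)^{1/3}$.

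\subsection{Limit law of the pinned solution}
Let $q=q_{w_\lambda}$ and $\theta_\lambda=(w_\lambda,q)$, and let $f$ be the density of $L_{w_\lambda}$ at $q$. Put
\[
\bar x=\E[X\mid L_{w_\lambda}=q],\qquad \eta=2\beta Pz_{\theta_\lambda}/f,
\]
and let $\xi$ have the law of $X-\bar x$ given $L_{w_\lambda}=q$. Let $Z$ be a centered Gaussian vector with the covariance of $(\lambda_0+I_{\theta_\lambda}(X)/\delta)(X-\bar x)$ under $P$. Let $B$ be an independent continuous centered Gaussian field on $T$ with
\[
B(0)=0,\qquad \E(B(h)-B(h'))^2=f\,\E|(h-h')\tr\xi| .
\]

\begin{theorem}\label{thm:limit}
Let $0\le\lambda_n\to\lambda<\infty$, and suppose Assumptions 1 and 2 hold. Let $w_n$ minimize $H(\cdot;\lambda_n)$ on $W$, put
\[
\eps_n=n^{-1/2}+(\lambda_n^2/n)^{1/3},
\]
and suppose $n^{-1/2}/\eps_n\to a\in[0,1]$. If $\hat w_n\in W$ satisfies $H_n(\hat w_n;\lambda_n)\le\min_WH_n(\cdot;\lambda_n)+o_P(\eps_n^2)$, then
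\[
\frac{\hat w_n-w_n}{\eps_n}\Rightarrow\hat h:=\argmin_{h\in T}Y(h),\qquad
Y(h)=\tfrac12h\tr Vh+a\,h\tr Z+(1-a)^{3/2}\eta B(h).
\]
The minimizer is almost surely unique, and lies in any given proper subspace of $T$ with probability zero.
\end{theorem}
\begin{proof}See Appendix~\ref{app:limit}.\end{proof}

\textbf{Remark 2 -- A transition at $n^{-1/4}$.}
We have $n^{-1/2}/\eps_n=1/(1+(\lambda_nn^{1/4})^{2/3})$ and $\hat h\neq0$. By passing to subsequences, $\sqrt n(\hat w_n-w_n)$ is tight if and only if $\lambda_n=O(n^{-1/4})$. Below this order the limit is the Gaussian law of the unpenalized problem. Above it, the noise in the penalty dominates the noise in the CVaR estimate.

\medskip
One might blame the explicit sample quantile in the variance formula. The bootstrap needs no formula and no threshold. Let $S_n^*(w)$ be $n\delta^2$ times the exact variance of the CVaR estimator when $n$ observations are drawn with replacement from the sample.

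\begin{theorem}\label{thm:boot}
Under Assumption 1, $\sup_{w\in W}|S^*_n(w)-S_n(w,\hat q_w)|=O_P(n^{-3/4}\log^2n)$. If $\lambda>0$ is fixed and Assumption 2 also holds, then any minimizer $\hat w_n^*$ of $F_n(w,\hat q_w)+\lambda_0P_nL_w+\lambda S^*_n(w)$ on $W$ satisfies
\[
n^{1/3}(\hat w^*_n-w_\lambda)\Rightarrow\lambda^{2/3}\argmin_{h\in T}\{\tfrac12h\tr Vh+\eta B(h)\}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:boot}.\end{proof}

\subsection{The optimal rate for the pinned portfolio}
We next allow arbitrary estimators of $w_\lambda=w_\lambda(P)$. Put $b=n^{-1/(2s+1)}$ and $r_n=b^s=n^{-s/(2s+1)}$. Choose $\gamma_0,\dots,\gamma_s$ with $\sum_j\gamma_jj^i=1\{i=1\}$ for $0\le i\le s$, and define
\[
\hat R_w(u)=\min_\alpha\{(1-u)\alpha+P_nz_{(w,\alpha)}\},\qquad
\tilde q_w=-\frac1b\sum_{j=0}^s\gamma_j\hat R_w(\beta+jb).
\]
Thus $\tilde q_w$ recovers the VaR by differencing CVaR estimates at nearby levels. Let $\tilde w_n$ minimize $M_n(w,\tilde q_w;\lambda)$ on $W$.

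\begin{theorem}\label{thm:minimax}
Fix $\lambda>0$, and let $P_0$, with density $\varphi_0$, satisfy Assumptions 1 and 2. Let $\mathcal P$ be the set of laws with densities $\varphi\in C^s$ such that $\|\varphi-\varphi_0\|_s\le\rho$. If $\rho>0$ is small enough, then $w_\lambda(P)$ is unique for all $P\in\mathcal P$, and:
\begin{enumerate}
\item[(a)] for some $c>0$, every sequence of estimators $\check w_n$ satisfies
\[\liminf_n\ \sup_{P\in\mathcal P}P(|\check w_n-w_\lambda(P)|\ge cr_n)\ge1/4;\]
\item[(b)] $\displaystyle\lim_{K\to\infty}\limsup_n\ \sup_{P\in\mathcal P}P(|\tilde w_n-w_\lambda(P)|>Kr_n)=0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:minimax}.\end{proof}

\textbf{Remark 3 -- Three rates.}
ELV work with twice differentiable densities. For $s=2$ and fixed $\lambda>0$, the free solution converges at rate $n^{-1/2}$, the pinned solution at rate $n^{-1/3}$, and the minimax rate for the pinned portfolio is $n^{-2/5}$.

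\subsection{Example. Distance to the frontier for $X\sim\mathcal N(\mu,\Sigma)$}
ELV judge a portfolio by how close it comes to the population frontier. This puts all the methods on one scale. Define
\[
\Delta(w)=F(w,q_w)-\min\{F(v,q_v):v\tr1_p=1,\ v\tr\mu=w\tr\mu\}.
\]
Let $\Sigma$ be positive definite, $\sigma(w)=\sqrt{w\tr\Sigma w}$, $\zeta=\Phi^{-1}(\beta)$ and $G=\Phi'(\zeta)/\delta$, with $\Phi$ the standard normal cdf. Let $\Pi$ be the $\Sigma$-orthogonal projection onto $T_0=\{h\in T:h\tr\mu=0\}$.

\begin{corollary}
Let $p\ge3$ and fix $\lambda>0$. Suppose the unpenalized, free and pinned population solutions lie in the relative interior of $W$. Then $\Delta=O_P(1/n)$ at the unpenalized and free sample solutions. For the pinned solution, and for its bootstrap version,
\[
n^{2/3}\Delta(\hat w_n)\Rightarrow\frac{\lambda^{4/3}G\,\sigma(\Pi\hat h)^2}{2\sigma(w_\lambda)},
\]
with $\hat h$ as in Theorem~\ref{thm:limit} for $a=0$. The limit is almost surely positive.
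\end{corollary}
\begin{proof}
Write $\alpha=-w\tr\mu+y\sigma(w)$ and let $N$ be standard normal. Then
\[
M=-(1+\lambda_0)w\tr\mu+\sigma(w)\big(y+\E(N-y)^+/\delta\big)+\lambda\sigma(w)^2\Var\big((N-y)^+\big).
\]
The pinned objective has $y=\zeta$. It is strongly convex, so Assumption 2 holds. For every $y$ the coefficient of $\sigma(w)$ is at least $G>0$. If $\Pi w\ne0$, moving in the direction $-\Pi w$ keeps the mean and lowers $\sigma$. Hence all three population solutions satisfy $\Pi w=0$. The minimum defining $\Delta(w)$ is attained at $w-\Pi w$, so
\[
\Delta(w)=\frac{G\,\sigma(\Pi w)^2}{\sigma(w)+\sigma(w-\Pi w)} .
\]
Now apply Proposition~\ref{prop:free} and Theorems~\ref{thm:limit} and~\ref{thm:boot}. Since $p\ge3$ we have $T_0\neq\{0\}$, so $\{h\in T:\Pi h=0\}$ is a proper subspace.
\end{proof}

\section{Conclusion}
The free threshold is responsible for both good properties of PBR. It replaces an NP-hard problem by its convex envelope in the space of losses, and it preserves the root-$n$ rate. Under our assumptions, a fixed penalty on the plug-in or bootstrap variance of the CVaR estimator gives a cube-root rate instead, and the portfolio it aims at can be estimated only at a nonparametric minimax rate. These asymptotic results concern the penalized form with $p$ fixed; we have not treated the constrained form or a growing number of assets.

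\appendix
\section{Proofs for Section~\ref{sec:convex}}
\subsection{Proof of Theorem~\ref{thm:hull}}\label{app:hull}
Clearly $\mathcal A\subset\mathcal B\subset\mathcal C$, and $\mathcal C$ is a projection of a convex set. It remains to show $\mathcal C\subset\mathrm{conv}\,\mathcal A$. Let $(\alpha,z)$ witness $(\ell,t,U)\in\mathcal C$.

By continuity there is $\tau\ge0$ such that $z^*_i=\max\{(\ell_i-\alpha)^+,\tau\}$ has mean $\bar z$. If $z_i^*>\tau$ then $z_i^*\le z_i$. Therefore
\[
\sum_i(z_i^2-z_i^{*2})\ge2\sum_iz_i^*(z_i-z_i^*)=2\sum_i(z_i^*-\tau)(z_i-z_i^*)\ge0 .
\]
Since $z^*=\tau+(\ell-\alpha-\tau)^+$, this gives $S_n(\ell,\alpha+\tau)\le U$. Also $F_n(\ell,\alpha+\tau)=\alpha+\tau+(\bar z-\tau)/\delta\le t$.

Let $\alpha'=\max\{\alpha+\tau,\ell_{(k)}\}$. Both bounds persist at $\alpha'$. Indeed $\ell_{(k)}$ minimizes $F_n(\ell,\cdot)$, and raising the threshold does not increase any pairwise difference of the excesses, so it does not increase $S_n$.

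Put $J=\{i:\ell_i\le\alpha'\}$ and $y_i=\max\{\ell_i,\alpha'\}$. With $e_i$ the coordinate vectors, define
\[
\ell^i=y-|J|(\alpha'-\ell_i)e_i,\qquad i\in J .
\]
Their average is $\ell$. Each $\ell^i$ has $|J|\ge k$ coordinates at or below $\alpha'$, and at most one strictly below. As $k\ge2$, it follows that $\ell^i_{(k)}=\alpha'$. Moreover $(\ell^i-\alpha')^+=(\ell-\alpha')^+$. Hence $(\ell^i,t,U)\in\mathcal A$ for every $i\in J$, as required.

Finally, the free objective equals $\min\{t+\lambda U:(\ell,t,U)\in\mathcal B\}$, so it is a convex minorant of the pinned one. If $g$ is another, the convex set $\{g(\ell)\le t+\lambda U\}$ contains $\mathcal A$ and hence $\mathcal B$. So $g$ lies below the free objective.\qed

\subsection{Proof of Proposition~\ref{prop:hard}}\label{app:hard}
We reduce from Hitting Set [Karp (1972)]: given nonempty $E_1,\dots,E_r\subset\{1,\dots,p\}$, is there a set of at most $d$ elements meeting all of them? By adding unused elements, assume $p>2d$. Let $J=r+2$, $m=J(p-d)$ and $n=\lceil(m-1)/\delta\rceil$. Then $n-k+1=m$, so $\hat q_w$ is the $m$-th largest loss. Also $n\ge2m-1\ge Jp+r+1$.

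Every affine function on the simplex is the loss of some return vector. Take
\begin{itemize}
\item $J$ scenarios with loss $-w_i$, for each $i$;
\item one scenario with loss $1/p-\sum_{i\in E_j}w_i$, for each $j$;
\item one scenario with loss $0$, and all remaining scenarios with loss $-2$.
\end{itemize}
If $w$ is uniform on a hitting set of size at most $d$, all losses are nonpositive and at least $m$ are zero. Then $S_n(w,\hat q_w)=0$ and $H_n(w;\lambda)\le0$.

Conversely, fix $w$, let $\ell_{\max}\ge0$ be its largest loss, and suppose $\hat q_w\ge\ell_{\max}-\gamma$, where $\gamma=1/(2p^2)$. At least $m-r-1>J(p-d-1)$ of the $m$ largest losses are of the first kind. So $-w_i\ge\ell_{\max}-\gamma$ for at least $p-d$ indices. If some $E_j$ consisted of such indices only, its loss would be at least $1/p+\ell_{\max}-p\gamma>\ell_{\max}$, which is impossible. The other indices therefore form a hitting set of size at most $d$.

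If there is no such set, every $w$ thus has one excess equal to $0$ and one larger than $\gamma$, so $S_n\ge\gamma^2/(2n)$. Multiply all returns by $\Gamma$. Then $S_n\ge\Gamma^2\gamma^2/(2n)$ and $H_n\ge\lambda\Gamma^2\gamma^2/(2n)-2\Gamma(1+\lambda_0)$. A polynomially large $\Gamma$ makes these exceed $U$ and $0$ respectively.\qed

\section{Proofs for Section~\ref{sec:theory}}
\subsection{Basic estimates}\label{app:basic}
We work on $\Theta=W\times[-K_0,K_0]$, with $K_0$ a sufficiently large constant.

\textbf{Smoothness.} Near any $w\in W$ some coordinate, say $w_1$, stays away from zero. Write $x=(x_1,y)$. For fixed $y$, the set $\{L_w>\alpha\}$ is a half-line in $x_1$ whose endpoint has $\theta$-derivatives of size $O(1+|y|)$. Differentiating under the integral over $y\in\R^{p-1}$ shows that $PI_\theta$ is $C^{s+1}$, and that $Pz_\theta$ and $Pz_\theta^2$ are $C^2$, with norms on $\Theta$ at most $C\|\varphi\|_s$. These bounds also hold for signed $\varphi$.

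The density $f_w(\alpha)=-\partial_\alpha PI_\theta$ is bounded below on $\Theta$. By the implicit function theorem, $Q_w(u)$ is $C^{s+1}$ for $u$ near $\beta$, so $H$ is $C^2$. We have
\begin{equation}\label{eq:deriv}
\partial_\alpha M=1-PI_\theta/\delta-2\lambda(1-PI_\theta)Pz_\theta,\qquad \nabla q_w=-\E[X\mid L_w=q_w].
\end{equation}
The second formula is that of Gouri\'eroux, Laurent and Scaillet (2000).

Let $N_{\theta,r}(x)=1\{|L_w(x)-\alpha|\le r(1+|x|)\}$. It dominates $|I_{\theta'}-I_\theta|$ when $|\theta'-\theta|\le r$. For small $r$ it confines $x_1$ to an interval of length $Cr(1+|y|)$. Hence, for all $r>0$,
\begin{equation}\label{eq:slab}
P[(1+|x|)^2N_{\theta,r}]\le Cr .
\end{equation}

\textbf{Maximal inequalities.} Put $m_\theta=z_\theta/\delta+\lambda_0L_w$ and $v_\theta=z_\theta^2-2(Pz_\theta)z_\theta$. Then
\begin{equation}\label{eq:decomp}
M_n(\theta;\lambda)=M(\theta;\lambda)+n^{-1/2}\G_n(m_\theta+\lambda v_\theta)-\lambda n^{-1}(\G_nz_\theta)^2 .
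\end{equation}
Every function class used below consists of piecewise polynomials of bounded degree, on cells cut out by a bounded number of hyperplanes. Such a class is VC-subgraph with bounded index. If it has envelope $\bar g$, then
\begin{equation}\label{eq:max}
\E\sup_g|\G_ng|\le C(P\bar g^2)^{1/2}
\end{equation}
[van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1]. So $\G_nI_\theta$ is $O_P(1)$ uniformly over all $\theta$, and $\G_nz_\theta$ is $O_P(1)$ uniformly on $\Theta$. By \eqref{eq:slab} and $P|x|^4<\infty$, for fixed $\theta'\in\Theta$, with suprema over $\theta\in\Theta$,
\begin{equation}\label{eq:mod}
\begin{gathered}
\E\sup_{|\theta-\theta'|\le r}|\G_n(I_\theta-I_{\theta'})|\le C\sqrt r,\\
\E\sup_{|\theta-\theta'|\le r}\big(|\G_n(m_\theta-m_{\theta'})|+|\G_n(v_\theta-v_{\theta'})|\big)\le Cr .
\end{gathered}
\end{equation}

\textbf{Sample quantiles.} Almost surely no hyperplane contains more than $p$ observations. This gives the first bound below. The second follows from the first, the bound on $\G_nI_\theta$ and the lower bound on $f_w$. Uniformly in $w\in W$ and $u$ near $\beta$,
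\begin{equation}\label{eq:quant}
|P_nI_{(w,\hat Q_w(u))}-(1-u)|\le p/n,\qquad \hat Q_w(u)-Q_w(u)=O_P(n^{-1/2}).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:limit}}\label{app:limit}
\begin{lemma}\label{lem:Y}
Almost surely $Y$ has a unique minimizer, and for each proper subspace $E\subset T$ it almost surely lies outside $E$.
\end{lemma}
\begin{proof}
A nonzero $h\in T$ is not parallel to $w_\lambda$. As $\varphi>0$, the covariances of $Z$ and $\xi$ are positive definite on $T$. This settles $a=1$, so let $a<1$.

By scaling, $\E\sup_{|h|\le r}|B(h)|=C\sqrt r$. Markov's inequality and Borel--Cantelli along $r=2^j$ give $B(h)=O(|h|)$ at infinity, so $Y$ attains its minimum. A continuous Gaussian process with nondegenerate increments on a $\sigma$-compact metric space almost surely has at most one minimizer [Kim and Pollard (1990), Lemma 2.6]. This applies to $T$ and to each closed ball in a countable base of $T$.

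Every local minimizer of $Y$ is therefore one of countably many random vectors. Fix $e\in T\setminus E$. The sets $E+ye$, $y\in\R$, are disjoint, so for some $y$ there is almost surely no local minimizer in $E+ye$. Since $B$ has stationary increments, $Y(\cdot+ye)-Y(ye)$ has the law of $h\mapsto Y(h)+ye\tr Vh$. So the latter process almost surely has no local minimizer in $E$.

It now suffices to show that, on each ball $\{|h|\le r\}$, adding a linear function to $B$ gives an equivalent law. We may represent $B(h)$ as the white-noise integral of $1\{t<h\tr\xi\}-1\{t<0\}$, with control measure $f\,dt\otimes\mathrm{Law}(\xi)$. For $g\in T$, the function $(g\tr\xi)1\{|t|\le r|\xi|\}$ is square integrable because $\E|\xi|^3<\infty$. For $|h|\le r$ its inner product with that kernel is $f\,h\tr\Cov(\xi)g$. Every linear function on $T$ has this form, and the Cameron--Martin theorem gives the equivalence.
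\end{proof}

We turn to the theorem. Since $H(\cdot;\lambda_n)\to H(\cdot;\lambda)$ in $C^2$, for large $n$ the point $w_n$ is unique and interior, $w_n\to w_\lambda$, and
\begin{equation}\label{eq:growth}
H(w;\lambda_n)-H(w_n;\lambda_n)\ge c|w-w_n|^2\quad\text{on }W.
\end{equation}
Note that $\lambda_nn^{-1/2}=(\eps_n-n^{-1/2})^{3/2}$. In particular $\lambda_nn^{-1/2}\le\eps_n^{3/2}$ and $\lambda_n/n=o(\eps_n^2)$.

\textbf{Step 1: a multiplier for the threshold.}
Write $\theta_n=(w_n,q_{w_n})$, $\hat\theta(w)=(w,\hat q_w)$ and $t(w)=\hat q_w-q_w$. Let $\eta_n=2\beta Pz_{\theta_n}/f_{w_n}(q_{w_n})$, which tends to $\eta$, and set
\[
\Lambda(\theta)=M(\theta;\lambda_n)-\lambda_n\eta_n(PI_\theta-\delta),\qquad
D_n(\theta)=n^{-1/2}\G_n(m_\theta+\lambda_nv_\theta-\lambda_n\eta_nI_\theta).
\]
By \eqref{eq:quant}, subtracting $\lambda_n\eta_n(P_nI_{\hat\theta(w)}-\delta)$ changes $H_n$ by $O(\lambda_n/n)$. So by \eqref{eq:decomp}, uniformly on $W$,
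\begin{equation}\label{eq:lag}
H_n(w;\lambda_n)=\Lambda(\hat\theta(w))+D_n(\hat\theta(w))+o_P(\eps_n^2).
\end{equation}
By \eqref{eq:deriv}, $\partial_\alpha\Lambda(w,q_w)=\lambda_n[\eta_nf_w(q_w)-2\beta Pz_{(w,q_w)}]$. The bracket is Lipschitz and vanishes at $w_n$. Taylor's formula in $\alpha$ gives, for some $\bar\alpha$ between $q_w$ and $\hat q_w$,
\begin{equation}\label{eq:taylor}
\Lambda(\hat\theta(w))=H(w;\lambda_n)+O(\lambda_n|w-w_n||t(w)|)+\tfrac12t(w)^2\,\partial^2_\alpha\Lambda(w,\bar\alpha).
\end{equation}

\textbf{Step 2: the rate.}
Consider the event that $\sup_W|t|\le Kn^{-1/2}$, and that the remainder in \eqref{eq:lag} and the suboptimality of $\hat w_n$ are at most $\eps_n^2$. For large $K$ and $n$ its probability is arbitrarily close to one. Suppose it occurs and $r/2<|\hat w_n-w_n|\le r$, where $r=2^j\eps_n$ and $j\ge0$. Then \eqref{eq:growth}--\eqref{eq:taylor} give
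\[
cr^2/4\le C_Kr\eps_n+2\sup_{|\theta-\theta_n|\le C_Kr}|D_n(\theta)-D_n(\theta_n)|.
\]
By \eqref{eq:mod} the supremum has mean at most $C_K(r\eps_n+r^{1/2}\eps_n^{3/2})\le2C_Kr\eps_n$. For large $j$, Markov's inequality bounds the probability of the display by $C_K2^{-j}$. Summing over $j$ shows $\hat w_n-w_n=O_P(\eps_n)$.

\textbf{Step 3: the local process.}
Let $w=w_n+\eps_nh$. All statements in this step are uniform for $h$ in a compact subset of $T$. By \eqref{eq:quant} and \eqref{eq:mod},
\[
O(1/n)=P_nI_{\hat\theta(w)}-\delta=n^{-1/2}(\G_nI_{\theta_\lambda}+o_P(1))-(f+o_P(1))\,t(w).
\]
With $\tau_n=\G_nI_{\theta_\lambda}/f$, this and \eqref{eq:deriv} give
\[
t(w)/\eps_n=a\tau_n+o_P(1),\qquad \hat\theta(w)=\theta_n+\eps_n\big(h,\,-h\tr\bar x+a\tau_n+o_P(1)\big).
\]
We now compare each term of \eqref{eq:lag} at $w$ and at $w_n$, and divide by $\eps_n^2$.

The middle term of \eqref{eq:taylor} is $O_P(\lambda_nn^{-1/2}\eps_n)=o_P(\eps_n^2)$. The last term does not depend on $h$, up to $o_P(\eps_n^2)$. So $\Lambda$ contributes $\frac12h\tr Vh+o_P(1)$. By \eqref{eq:mod}, the term in $v_\theta$ contributes $O_P(\lambda_nn^{-1/2}/\eps_n)=o_P(1)$.

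For bounded $g=(h,y)$, the function $(m_{\theta_n+\eps_ng}-m_{\theta_n})/\eps_n$ differs from $-I_{\theta_\lambda}(h\tr x+y)/\delta-\lambda_0h\tr x$ by at most $C(1+|x|)N_{\theta_\lambda,o(1)}$. By \eqref{eq:slab} and \eqref{eq:max}, the term in $m_\theta$ therefore contributes $a\,h\tr Z_n+o_P(1)$, where
\[
Z_n=-\G_n[(\lambda_0+I_{\theta_\lambda}/\delta)(x-\bar x)].
\]

For the indicator term, define on $T\times\R$
\[
B_n(h,t)=\eps_n^{-1/2}\,\G_n\big(I_{\theta_n+\eps_n(h,-h\tr\bar x+t)}-I_{\theta_n}\big).
\]
The first indicator is that of $L_{w_n}-q_{w_n}>\eps_n(h\tr(x-\bar x)+t)$. Integrating first in $x_1$ and using dominated convergence,
\[
\Var(B_n(h,t)-B_n(h',t'))\to f\,\E|(h-h')\tr\xi+t-t'| .
\]
On compact index sets the envelope $\eps_n^{-1/2}N_{\theta_n,C\eps_n}$ has bounded second moment, and its supremum is $o(\sqrt n)$. By \eqref{eq:slab} the increments have second moment at most $C(|h-h'|+|t-t'|)$. Together with the bounded VC index, these are the hypotheses of the central limit theorem for classes changing with $n$ [van der Vaart and Wellner (1996), Theorem 2.11.22]. So $B_n$ converges weakly, uniformly on compact sets, to a continuous Gaussian field $\tilde B$ with these increment variances.

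By \eqref{eq:slab}, the covariances of $B_n$ with $(Z_n,\tau_n)$ are $O(\eps_n^{1/2})$. The Lindeberg theorem then gives $(B_n,Z_n,\tau_n)\Rightarrow(\tilde B,Z,\tau)$, with $\tilde B$ independent of $(Z,\tau)$. Since $\lambda_nn^{-1/2}\eps_n^{-3/2}\to(1-a)^{3/2}$,
\[
\frac{H_n(w_n+\eps_nh;\lambda_n)-H_n(w_n;\lambda_n)}{\eps_n^2}\Rightarrow
\tfrac12h\tr Vh+a\,h\tr Z-(1-a)^{3/2}\eta\,[\tilde B(h,a\tau)-\tilde B(0,a\tau)].
\]
Given $(Z,\tau)$, the bracket has the law of $-B$, so the limit has the law of $Y$. Step 2, Lemma~\ref{lem:Y} and the argmin theorem [van der Vaart and Wellner (1996), Theorem 3.2.2] finish the proof.\qed

\subsection{Proof of Proposition~\ref{prop:free}}\label{app:free}
Suppose $\partial_\alpha M(\theta;\lambda)=0$. By \eqref{eq:deriv}, $2\lambda Pz_\theta=(1-PI_\theta/\delta)/(1-PI_\theta)\le1$. For a nonzero direction $(h,y)\in T\times\R$, put $D=h\tr X+y$. The second derivative of $M$ in this direction is
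\[
(\delta^{-1}-2\lambda Pz_\theta)\,f_w(\alpha)\,\E[D^2\mid L_w=\alpha]+2\lambda\Var(I_\theta D)>0 .
\]
So every critical point of the coercive function $M(w,\cdot;\lambda)$ is a strict local minimum, and there is exactly one. The Hessian of $\min_\alpha M$ is a Schur complement of a positive definite matrix. Hence the minimizer over $W\times\R$ is unique, and $M$ grows quadratically from it on $\Theta$.

Since $F_n\ge\max\{\alpha,\ \alpha+(P_nL_w-\alpha)/\delta\}$ and $S_n\ge0$, the sample solution lies in $\Theta$ with probability tending to one. Repeat Step 2 above with radii $2^jn^{-1/2}$, using \eqref{eq:decomp} and the second bound in \eqref{eq:mod}.\qed

\subsection{Proof of Theorem~\ref{thm:boot}}\label{app:boot}
All bounds are uniform in $w$, and stars refer to resampling. Write $z=z_{(w,\hat q_w)}$, $I_t=I_{(w,\hat q_w+t)}$, $\pi_t=P_nI_t$ and $f_w=f_w(q_w)$. Let $N_t\sim\mathrm{Bin}(n,\pi_t)$ count the resampled losses above $\hat q_w+t$. Integrating the survival function shows that $\delta$ times the resampled CVaR equals
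\begin{equation}\label{eq:choquet}
\delta\hat q_w+P_n^*z-\int_\R\psi_t(N_t)\,dt,\qquad \psi_t(N)=\big(\sgn(t)(N/n-\delta)\big)^+ .
\end{equation}
Since $n\Var^*(P_n^*z)=S_n(w,\hat q_w)$, we must bound the effect of the integral.

Let $\kappa=n^{-1/2}\log n$. Uniformly over slabs $A$, the relative VC inequality gives
\[
|P_nA-PA|=O_P\big(\sqrt{PA\,\log n/n}+\log n/n\big)
\]
[Boucheron, Bousquet and Lugosi (2005), Theorem 5.1]. With \eqref{eq:quant}, this yields
\begin{equation}\label{eq:pit}
\pi_t=\delta-f_wt+O_P(n^{-3/4}\log n)\quad\text{uniformly for }|t|\le\kappa .
\end{equation}
By monotonicity, with probability tending to one, $\sgn(t)(\delta-\pi_t)\ge c\kappa$ for all $|t|>\kappa$. For these $t$, Hoeffding's inequality gives $P^*(\psi_t(N_t)\ne0)\le e^{-2c^2\log^2n}$. Also $\psi_t\le1$, and $\psi_t(N_t)=0$ once $|t|$ exceeds the range of the sample losses, which is $O_P(n)$. So the integral over $|t|>\kappa$ has $L^2(P^*)$ norm smaller than any power of $n$, and may be dropped.

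Let $A^*=\int_{-\kappa}^{\kappa}\psi_t(N_t)\,dt$. By the definition of $\hat q_w$, $\sgn(t)(\pi_t-\delta)\le0$. Hence $\psi_t(N_t)\le|N_t/n-\pi_t|$, and $n\Var^*(A^*)\le4\kappa^2$.

It remains to bound the covariance of $P_n^*z$ and $A^*$. Conditioning on one resampled point gives, with $N'\sim\mathrm{Bin}(n-1,\pi_t)$,
\[
n\Cov^*(P^*_nz,\psi_t(N_t))=\Cov_{P_n}(z,I_t)\cdot n\,\E^*[\psi_t(N'+1)-\psi_t(N')].
\]
For $|t|\le\kappa$, the first factor is $\Cov_{P_n}(z,I_0)+O_P(\kappa)$, and $\Cov_{P_n}(z,I_0)=O_P(1)$. Up to the probability of a bounded number of values of $N'$, the second factor is $P^*(N'>n\delta)$ for $t>0$ and $-P^*(N'<n\delta)$ for $t<0$. By the Berry--Esseen theorem and \eqref{eq:pit}, it equals
\[
\sgn(t)\,\Phi\big(-\sqrt n\,f_w|t|/\sqrt{\beta\delta}\big)+O_P(n^{-1/4}\log n).
\]
The leading term is odd in $t$ and integrates to zero. Thus $n\Cov^*(P_n^*z,A^*)=O_P(\kappa n^{-1/4}\log n)$, and \eqref{eq:choquet} gives the first claim. This error is $o_P(n^{-2/3})$, so Theorem~\ref{thm:limit} applies to $\hat w_n^*$ with $a=0$.\qed

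\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}
Apply the smoothness bounds of Appendix~\ref{app:basic} to $\varphi-\varphi_0$. For small $\rho$, the densities $f_w$ are uniformly bounded below on $\Theta$, and the functions $H$ are uniformly close in $C^2$ to that of $P_0$. Hence Assumption 2, quadratic growth, a bound on the Hessian of $H$, and all estimates in Appendix~\ref{app:basic} hold uniformly on $\mathcal P$.

\textbf{Proof of (a).}
Let $w_\lambda$ and $q$ refer to $P_0$. Fix a nonzero $h\in T$, and let $x^\perp$ be the projection of $x$ onto $w_\lambda^\perp$. Since $h$ is not parallel to $w_\lambda$, there is a smooth compactly supported $\chi$ on $w_\lambda^\perp$ with $\int\chi=0$ and $\int(h\tr y)\chi(y)\,dy\ne0$. Take a smooth compactly supported $\psi$ on $\R$ with $\psi(0)=1$, and let
\[
\varphi_1(x)=\varphi_0(x)+c_0b^s\,\psi\big((L_{w_\lambda}(x)-q)/b\big)\,\chi(x^\perp).
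\]
For small $c_0>0$ and large $n$ this is the density of some $P_1\in\mathcal P$. Its chi-square divergence from $P_0$ is at most $Cc_0^2b^{2s+1}=Cc_0^2/n$. So for small $c_0$, the laws of the two samples are within $1/2$ in total variation.

The perturbation integrates to zero on every level set of $L_{w_\lambda}$. It therefore leaves $q$, $f$ and $Pz_{\theta_\lambda}$ unchanged. Under either law, \eqref{eq:deriv} gives
\begin{align*}
h\tr\nabla H(w_\lambda;\lambda)={}&-P\Big[h\tr x\,\Big(\lambda_0+I_{\theta_\lambda}\big(\delta^{-1}+2\lambda(z_{\theta_\lambda}-Pz_{\theta_\lambda})\big)\Big)\Big]\\
&+2\lambda\beta\,Pz_{\theta_\lambda}\,\E[h\tr X\mid L_{w_\lambda}=q].
\end{align*}
This is zero under $P_0$. Under $P_1$ the first term changes by $O(\int|\varphi_1-\varphi_0|)=O(b^{s+1})$, and the second by a fixed nonzero multiple of $b^s$. The gradient under $P_1$ is uniformly Lipschitz and vanishes along $T$ at $w_\lambda(P_1)$. So $|w_\lambda(P_1)-w_\lambda(P_0)|\ge2cr_n$ for some $c>0$. The events $\{|\check w_n-w_\lambda(P_i)|<cr_n\}$, $i=0,1$, are then disjoint. By the total variation bound, the two error probabilities sum to at least $1/2$.

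\textbf{Proof of (b).}
Now let $\theta_\lambda=(w_\lambda,q)$ refer to $P\in\mathcal P$. Put $R_w(u)=\int_u^1Q_w$. The convex function $\alpha\mapsto(1-u)\alpha+P_nz_{(w,\alpha)}$ is minimized at $\hat Q_w(u)$. At $Q_w(u)$ it has the subgradient $-n^{-1/2}\G_nI_{(w,Q_w(u))}$. By \eqref{eq:quant} its values at these two points differ by $O_P(1/n)$, that is,
\[
\hat R_w(u)=R_w(u)+n^{-1/2}\G_nz_{(w,Q_w(u))}+O_P(1/n)
\]
uniformly in $w$ and in $u$ near $\beta$. Since $1/(nb)=r_n^2$,
\begin{equation}\label{eq:smooth}
\tilde q_w-q_w=d_w+n^{-1/2}\G_ng_w+O_P(r_n^2),\qquad g_w=-\frac1b\sum_j\gamma_jz_{(w,Q_w(\beta+jb))},
\end{equation}
where $d_w=-b^{-1}\sum_j\gamma_jR_w(\beta+jb)-q_w$. As $\partial_u^sQ_w(u)$ is $C^1$ in $w$, Taylor's formula with integral remainder shows that $d_w$ and its Lipschitz constant are $O(r_n)$. Since $\sum_j\gamma_j=0$, we have $|g_w|\le C$. Thus $\sup_W|\tilde q_w-q_w|=O_P(r_n)$.

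Write $I_j=I_{(w,Q_w(\beta+jb))}$ and $a_j=x+\nabla_wQ_w(\beta+jb)$. Almost everywhere along a segment in $w$, the derivative of $g_w$ is given by the vector
\[
\frac1b\sum_j\gamma_jI_ja_j=\frac1b\sum_j\gamma_j(I_j-I_0)a_j+\frac{I_0}{b}\sum_j\gamma_j(a_j-a_0).
\]
The last term is bounded, and $I_j=I_0$ unless $|L_w-q_w|\le Cb$. So the class $\{g_w-g_{w_\lambda}:|w-w_\lambda|\le r\}$ has envelope $Cr[1+b^{-1}(1+|x|)N_{\theta_\lambda,C(b+r)}]$. By \eqref{eq:slab}, \eqref{eq:max} and $r_n\le b$,
\begin{equation}\label{eq:gmod}
n^{-1/2}\,\E\sup_{|w-w_\lambda|\le r}|\G_n(g_w-g_{w_\lambda})|\le\frac{Cr\sqrt{b+r}}{b\sqrt n}\le C(rr_n+r^{3/2}r_n^{1/2}).
\end{equation}

Finally, \eqref{eq:decomp} and a Taylor expansion in $\alpha$ give, uniformly on $W$,
\begin{align*}
M_n(w,\tilde q_w;\lambda)={}&H(w;\lambda)+\partial_\alpha M(\theta_\lambda;\lambda)(\tilde q_w-q_w)+n^{-1/2}\G_n(m+\lambda v)_{(w,\tilde q_w)}\\
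&+O_P(r_n|w-w_\lambda|+r_n^2).
\end{align*}
Subtract the value at $w_\lambda$ and insert \eqref{eq:smooth}. Repeat Step 2 of Appendix~\ref{app:limit} with radii $r=2^jr_n$, on the event that all the $O_P$ bounds hold with constant $K$. By \eqref{eq:mod} and \eqref{eq:gmod}, for large $j$ the probability that $r/2<|\tilde w_n-w_\lambda|\le r$ on this event is at most $C_K2^{-j/2}$. This is summable and uniform on $\mathcal P$, which proves (b).\qed

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Ahmed, S. (2006). Convexity and decomposition of mean-risk stochastic programs. \emph{Mathematical Programming} 106, 433--446.
\item Ban, G.-Y., N. El Karoui and A.E.B. Lim (2018). Machine learning and portfolio optimization. \emph{Management Science} 64, 1136--1154.
\item Benati, S. and R. Rizzi (2007). A mixed integer linear programming formulation of the optimal mean/Value-at-Risk portfolio problem. \emph{European Journal of Operational Research} 176, 423--434.
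\item Boucheron, S., O. Bousquet and G. Lugosi (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics} 9, 323--375.
\item Duchi, J. and H. Namkoong (2019). Variance-based regularization with convex objectives. \emph{Journal of Machine Learning Research} 20(68). arXiv:1610.02581.
\item El Karoui, N., A.E.B. Lim and G.-Y. Vahn (2011). Performance-based regularization in mean-CVaR portfolio optimization. arXiv:1111.2091.
\item Gotoh, J., M.J. Kim and A.E.B. Lim (2018). Robust empirical optimization is almost the same as mean-variance optimization. \emph{Operations Research Letters} 46, 448--452.
\item Gouri\'eroux, C., J.-P. Laurent and O. Scaillet (2000). Sensitivity analysis of Values at Risk. \emph{Journal of Empirical Finance} 7, 225--245.
\item Horowitz, J.L. (1992). A smoothed maximum score estimator for the binary response model. \emph{Econometrica} 60, 505--531.
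\item Horowitz, J.L. (1993). Optimal rates of convergence of parameter estimators in the binary response model with weak distributional assumptions. \emph{Econometric Theory} 9, 1--18.
\item Karp, R.M. (1972). Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, Plenum, 85--103.
\item Kim, J. and D. Pollard (1990). Cube root asymptotics. \emph{Annals of Statistics} 18, 191--219.
\item Manistre, B.J. and G.H. Hancock (2005). Variance of the CTE estimator. \emph{North American Actuarial Journal} 9(2), 129--156.
\item Maurer, A. and M. Pontil (2009). Empirical Bernstein bounds and sample variance penalization. \emph{COLT}. arXiv:0907.3740.
\item Rockafellar, R.T. and S. Uryasev (2000). Optimization of conditional value-at-risk. \emph{Journal of Risk} 2, 21--41.
\item van der Vaart, A.W. and J.A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
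\item Wang, L., Y. Zhou, R. Song and B. Sherwood (2018). Quantile-optimal treatment regimes. \emph{Journal of the American Statistical Association} 113, 1243--1254.
\item Zhou, K. and M. Yuan (2026). Efficient and adaptive estimation of portfolio weights with spectral risk measures. arXiv:2609.31994.
\end{list}

\end{document}
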